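# The Cost of Replacing Two Synchronous Social Network Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In threshold models of social networks, agents adopt features from their neighbours and connect to similar agents. These changes can happen together (synchronously) or one kind at a time (asynchronously). For monotonic changes on $n$ agents, Baccini and Christoff showed that if one synchronous update can be replaced by asynchronous ones, then one of $n+2$ sequences of linear length replaces it. We determine how far this extends, for all fixed thresholds strictly between 0 and 1. First, we show that for $n$ agents and $k$ features, both sufficiently large, the shortest replacement of *two* synchronous updates has worst-case length $\Theta(\min\{nk,n^3\})$. The worst-case stabilisation time has the same order. Second, with the number of features unrestricted, the smallest list containing a replacement whenever one exists has $2^{\Theta(n^2\log n)}$ members. Third, again with unrestricted features, the number of synchronous operators that cannot be eliminated from a sequence is $\Theta(n^2)$ in the worst case.

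## 1 Introduction

Social influence and link formation feed each other. Agents who adopt a feature may become similar enough to connect, and a new connection may supply the pressure needed for another feature to spread. The outcome can therefore depend on the order in which the two kinds of change occur.

Both kinds are commonly described by thresholds. An agent adopts a feature once a given proportion of its influencers has it [6], and two agents connect once they agree on a given proportion of the features [8]. If features are never abandoned and the network is fixed, diffusion among $n$ agents stops after fewer than $n$ steps [4].

Logics combining the two dynamics appear in [9, 2, 3]. The work closest to ours is that of Baccini and Christoff [1], who compare a diffusion operator $\triangle$, a network operator $\square$, and a synchronous operator $\bigcirc$ performing both updates at once. They prove that $\bigcirc$ cannot always be replaced by the other two. They also prove that when it can, one of

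$$\square,\qquad \triangle,\qquad \triangle\square,\qquad \square\triangle^j\quad(0<j<n)$$

replaces it [1, Theorem 3 and Observation 3]. This list yields their characterisation of the models on which $\bigcirc$ is replaceable [1, Theorem 4]. For several synchronous steps they give a sufficient condition and ask for a characterisation. Replaceability and stable models are studied further in [3].

Quantitative questions of this kind have been asked about other dynamics. Bridoux [5] bounds the number of extra automata needed to simulate a parallel update sequentially. Stabilisation times have been studied for threshold rules that change only the links [7], and for bounded-confidence averaging, where a cubic lower bound was recently obtained [10]. For the operators of [1], we know of no earlier superlinear lower bound on stabilisation time or on the length of replacements.

In this paper, we show that no short list exists beyond one step. Already for $\bigcirc\bigcirc$, the bounds that follow from monotonicity alone are optimal, up to constant factors for lengths and up to a constant factor in the exponent for lists. The lower bounds hold for all fixed thresholds strictly between 0 and 1, and even for symmetric networks.

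Section 2 recalls the framework, proves the upper bounds, and shows that the remaining thresholds give only linear behaviour. In Section 3 we determine the worst-case replacement length and stabilisation time (Theorem 1). We then show that two synchronous steps can force a prescribed schedule on their replacements (Theorem 2). From this we obtain the size of the smallest list of replacements (Theorem 3) and the number of synchronous operators that can be indispensable (Theorem 4).

## 2 Asynchronous and synchronous network changes

We use the models and updates of [1]. Our results concern the updates themselves, so we do not need the logical language.

**Definition 1 (Model).** Let $\mathcal A$ be a set of $n\ge1$ agents and $\mathcal F$ a set of $k\ge 1$ features. A model is a tuple $M=\langle\mathcal N,\mathcal V,\omega,\tau\rangle$, with a network $\mathcal N\subseteq\mathcal A\times\mathcal A$, a valuation $\mathcal V:\mathcal A\to\mathcal P(\mathcal F)$, and rational thresholds $0\le\omega\le1$ and $0<\tau\le1$. We write $\mathcal C^{\omega\tau}$ for the class of models with these thresholds.

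Agent $a$ *holds* $f$ if $f\in\mathcal V(a)$. Its *influencers* form the set $N(a)=\{b:(b,a)\in\mathcal N\}$, and its *quota* is $\lceil\tau|N(a)|\rceil$. Two agents are *similar* if they disagree on at most $(1-\omega)k$ features.

**Definition 2 (Updates).**

- In $M_\triangle$, every agent with $N(a)\ne\emptyset$ additionally holds each feature whose number of holders in $N(a)$ reaches its quota. The network is unchanged.
- In $M_\square$, all pairs of similar agents are added to the network. The valuation is unchanged.
- $M_\bigcirc$ has the valuation of $M_\triangle$ and the network of $M_\square$.

We call $\triangle$ and $\bigcirc$ *diffusion operators*, and $\square$ and $\bigcirc$ *network operators*. A sequence $s$ of operators is applied from left to right. The successive models form its *run*, which ends in $M_s$. An operator is applied *at time $T$* if exactly $T$ diffusion operators precede it.

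**Definition 3 (Replacement and stability).** Sequences $s,s'$ are *equivalent on $M$* if $M_s=M_{s'}$. A sequence is *asynchronous* if it contains no $\bigcirc$. A *replacement* of $s$ on $M$ is an asynchronous sequence equivalent to $s$ on $M$. The model $M$ is *stable* if $M_\bigcirc=M$. Its *stabilisation time* is the least $j$ such that $M_{\bigcirc^j}$ is stable.

Unlike [1], we allow the empty sequence. This does not affect replaceability: if the empty sequence replaces $\bigcirc^m$ for some $m\geq1$, then so does $\square$.

**Definition 4 (Reduced sequence).** A sequence is *reduced on $M$* if, in its run, every $\triangle$ changes the valuation, every $\square$ changes the network, and every $\bigcirc$ changes both.

**Observation 1.** Every sequence is equivalent on $M$ to a reduced one. Delete the operators that change nothing, and turn each $\bigcirc$ that changes only one component into $\triangle$ or $\square$. This introduces no new $\bigcirc$. If $j$ is the stabilisation time of $M$, it turns $\bigcirc^j$ into a reduced sequence of length exactly $j$.

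All our upper bounds come from the following count.

**Proposition 1.** *Let $s$ be reduced on a model with $n$ agents and $k$ features. Then $s$ contains at most $\binom n2+1$ network operators, and at most $n-1$ consecutive occurrences of $\triangle$. Its length is at most*

$$\min\Big\{\,2(n-1)k+1,\ \ n\big(\tbinom n2+2\big)\Big\}.$$

*Proof.* After the first network operator, all loops are present. Each later one adds a pair $(a,b)$ with $a\neq b$, after which both $(a,b)$ and $(b,a)$ are present. This happens at most once for each set $\{a,b\}$.

The bound on consecutive triangles is that of [4]. On a fixed network, a feature that gains no holder in one step gains none later, and a feature without holders never spreads.

These two facts give the second bound on the length. For the first, there are at most $(n-1)k$ adoptions, and hence at most that many diffusion operators. Moreover, $\square\square$ cannot occur in a reduced sequence. ∎

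At the extreme values of the thresholds, much more is true.

**Proposition 2.** *If $\omega\in\{0,1\}$ or $\tau=1$, every reduced sequence has length at most $2n$.*

*Proof.* [Case 1: $\omega=0$.] The first network operator makes the network complete, so there is no second one. The length is at most $2(n-1)+1$.

[Case 2: $\tau=1$.] After the first network operator, every agent influences itself, so no agent can adopt anything. At most one $\square$ follows, and the length is at most $n+1$.

[Case 3: $\omega=1$.] Call $f$ *quiet* if a diffusion update would give it no new holder. An agent lacking $f$ can only acquire new influencers who also lack $f$. Hence a quiet feature stays quiet under all three operators. If the $j$-th diffusion operator spreads $f$, then so did all the earlier ones, and therefore $j\le n-1$. Since $\square\square$ does not occur, the length is at most $2n-1$. ∎

## 3 The cost of replacing synchronous operators

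From now on, fix rational numbers $0<\omega,\tau<1$. All models belong to $\mathcal C^{\omega\tau}$, and all implicit constants depend only on $\omega$ and $\tau$.

Our examples contain features that behave like fuses. A fuse is dormant until a particular link appears. It then spreads for a prescribed number of steps, after which it helps to create further links.

**Definition 5 (Programme).** Let $q,\ell\ge3$. A *$(q,\ell)$-programme* is a non-empty set $\Phi$ of at most $4q^2$ features, called *fuses*. Each fuse has a *stage* in $\{1,\dots,q^2\}$, a *delay* in $\{3,\dots,\ell\}$, and a *colour*, red or green. There are no more red fuses than green ones.

We write each stage as $t=(j(t)-1)q+i(t)$ with $1\le i(t),j(t)\le q$. The models below have distinguished agents $a_1,\dots,a_q$, and we call $a_{i(t)}$ the *owner* of stage $t$. Any three consecutive stages have different owners.

**Proposition 3.** *There is an integer $\Gamma=\Gamma(\omega,\tau)$ with the following property. Let $\Phi$ be a $(q,\ell)$-programme, $n\ge\Gamma(q+\ell)$ and $k\ge\Gamma q^2$. Then there is a model $M$ with $n$ agents, $k$ features including $\Phi$, and a symmetric network, which has:*

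- *distinguished agents $a_1,\dots,a_q,u$;*
- *disjoint non-empty sets of pairs, absent from its network, called link $1$, …, link $q^2$ (the numbered links) and the alarm.*

*Every run on $M$ that starts with $\square$ satisfies (a) and (b).*

**(a)** *A network operator creates link $t$, if it is absent, exactly when the owner of stage $t$ holds at least $4(t-1)$ fuses. It creates the alarm, if it is absent, exactly when $u$ holds more red fuses than green ones. No other pairs are added after the first operator.*

**(b)** *Only fuses spread. Let the age of a fuse of stage $t$ be the number of diffusion operators applied so far to models already containing link $t$. Its set of holders depends only on its age. This set grows at every step until the age reaches the delay, when we say that the fuse has exploded, and is constant afterwards. Among $a_1,\dots,a_q,u$, the fuse is held by nobody at age $0$, by the owner of its stage alone at positive ages below the delay, and by all once it has exploded.*

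*Furthermore:*

**(c)** *$M_{\bigcirc\bigcirc}$ is stable and differs from $M$. No sequence starting with $\triangle$ is equivalent to $\bigcirc\bigcirc$ on $M$. A run starting with $\square$ ends in $M_{\bigcirc\bigcirc}$ if and only if, at its end, all fuses have exploded, the alarm is absent, and the numbered links present are exactly those with $4(t-1)\le|\Phi|$.*

The proof is in the Appendix. The idea is that the initial network exerts enough pressure to spread all fuses in a single step, and $\bigcirc$ takes advantage of this. However, $\bigcirc$ also connects agents who are similar only at the very beginning. A replacement must therefore start with $\square$. The new connections dilute the pressure, and from then on the fuses can only spread slowly.

We begin with a programme in which each stage waits for the previous one.

**Theorem 1.** *Let $m\ge2$, and let $n$ and $k$ be sufficiently large in terms of $\omega,\tau$. Over the models with $n$ agents and $k$ features, both of the following are $\Theta(\min\{nk,n^3\})$:*

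1. *the largest stabilisation time;*
2. *the largest length of a shortest replacement of $\bigcirc^m$, among the models on which a replacement exists.*

*Proof.* The upper bounds follow from Observation 1 and Proposition 1.

For the lower bounds, assume $n\ge6\Gamma$ and $k\ge9\Gamma$, and put

$$\ell=\lfloor n/(2\Gamma)\rfloor,\qquad q=\min\{\ell,\lfloor\sqrt{k/\Gamma}\rfloor\}.$$

Then $q^2\ell=\Omega(\min\{nk,n^3\})$. Take four green fuses of delay $\ell$ for each of the $q^2$ stages, and let $M$ be given by Proposition 3.

Consider a run starting with $\square$. The alarm is never created, and link 1 is the only numbered link after the first operator. Suppose that the numbered links present are $1,\dots,t$, with $t<q^2$. At most $4t$ fuses have positive age, so by (a) only link $t+1$ can be created next. A network operator creates it exactly when the owner of stage $t+1$ holds all the fuses of stages $1,\dots,t$. This agent does not own stage $t$, and fuses of earlier stages are at least as old as those of stage $t$. By (b), the condition is therefore that the fuses of stage $t$ have exploded.

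It follows from (c) that $(\square\triangle^\ell)^{q^2}$ replaces $\bigcirc\bigcirc$. It also follows that a run starting with $\square$ can end in a stable model only if it creates all $q^2$ links, in order, and applies at least $\ell$ diffusion operators after each of them before creating the next or ending. Such a run has at least $q^2\ell$ diffusion operators.

Applied to the runs of $\square\bigcirc^j$, this shows that $M_\square$ has stabilisation time at least $q^2\ell$. By (c), $M_{\bigcirc^m}=M_{\bigcirc\bigcirc}$ is stable, and every replacement of $\bigcirc^m$ starts with $\square$. So every replacement has length at least $q^2\ell$. ∎

In particular, replacing two synchronous steps can be far more expensive than replacing them one after the other. When the latter is possible, as under the sufficient condition of [1, Proposition 2], it takes $O(n)$ operators.

Long replacements do not by themselves rule out a short list, since one long sequence might serve many models. To exclude this, we use the alarm to prescribe when the network operators must be applied.

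**Definition 6 (Schedule).** Let $r\ge1$ and $d\ge3$. An *$(r,d)$-schedule* is a sequence

$$w=o_1\triangle^{d_1}\,o_2\triangle^{d_2}\cdots o_r\triangle^{d_r},$$

where $o_1=\square$, each $o_t\in\{\square,\bigcirc\}$, and $3\le d_t\le d$. Put $T_1=0$. For $1\le t\le r$, put $T_t^+=T_t$ if $o_t=\square$ and $T_t^+=T_t+1$ if $o_t=\bigcirc$, and put $T_{t+1}=T_t^++d_t$. Thus $o_t$ is applied at time $T_t$ and completed at time $T_t^+$.

**Definition 7 (Programme of a schedule).** The programme $\Phi_w$ consists of the following groups of fuses, called *gates*.

- Gate 1 has two red fuses of stage 1 and delay 3.
- For $2\le g\le r+1$, gate $g$ has two *windows*, one of stage $g-1$ and one of stage $\max\{1,g-2\}$. A window of stage $t$ in gate $g$ consists of two fuses of stage $t$: a green one of delay $T_g-T_t^+$, and a red one of delay $T_g-T_t^++1$.
- Gate $r+2$ has two green fuses of stage $r+1$ and delay 3.

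There are $2r+2$ fuses of each colour, and all delays lie between $3$ and $2d+2$. So $\Phi_w$ is a $(q,\ell)$-programme for $q=\max\{3,\lceil\sqrt{r+2}\,\rceil\}\le3\sqrt r$ and $\ell=2d+2\le 3d$. Let $M^w$ be a model given by Proposition 3 for $\Phi_w$. The numbered links of $M^w_{\bigcirc\bigcirc}$ are $1,\dots,r+2$.

A window is *open* when its green fuse has exploded and its red fuse has not. The next lemma rests on the fact that two windows must be open at once for a network operator to avoid the alarm.

**Lemma 1.** *Let $1\le t\le r$. Consider a run on $M^w$ starting with $\square$. Suppose that each link $t'<t$ was created by the operator $o_{t'}$ at time $T_{t'}$, and that link $t$ was created by an operator $o$ at time $T_t$. Suppose that a further network operator is applied at time $T$, when the numbered links present are exactly $1,\dots,t$ and the alarm is absent.*

1. *If $T<\max\{3,T_t+1\}$, it creates no numbered link.*
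2. *If $T=T_{t+1}$ and $o=o_t$, it creates link $t+1$, no other numbered link, and not the alarm.*
3. *In all other cases, it creates the alarm.*

*Proof.* Let $o$ be completed at time $T_t^++\eta$. Then $\eta\in\{-1,0,1\}$, and $\eta=0$ exactly when $o=o_t$. In particular, $\eta=0$ if $t=1$. Put $T_*=\max\{3,T_t+1\}$.

Only fuses of stages at most $t$ can have positive age. There are at most $4t+4$ of them, namely the following.

- The fuses of gates $1,\dots,t$. Of these, $2t$ are red and $2t-2$ are green. All have exploded by time $T_*$.
- The two windows of gate $t+1$. The one of stage $\max\{1,t-1\}$ is open exactly at time $T_{t+1}$. The one of stage $t$ is open exactly at time $T_{t+1}+\eta$.
- If $t<r$, the window of stage $t$ in gate $t+2$. It is open exactly at time $T_{t+2}+\eta$, which is at least $T_{t+1}+2$.

No fuse in these windows explodes before time $T_*$, because $T_{t+1}$ and $T_{t+1}+\eta$ are both at least $T_t+3$.

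In cases 1 and 2, the red fuse of stage $t$ in gate $t+1$ has not exploded. The owner of stage $t+2$ then lacks this fuse, and so holds fewer than $4t+4$ fuses. Links beyond $t+2$ require more than $4t+4$ fuses. Hence no link beyond $t+1$ is created in these two cases.

[Case 1.] The owner of stage $t+1$ owns neither stage $t$ nor, if $t>1$, stage $t-1$. So it holds no fuse from the listed windows, and at most $4t-2$ fuses in all. Link $t+1$ is not created.

[Cases 2 and 3.] Here $T\ge T_*$. Agent $u$ holds exactly the exploded fuses. Its number of red fuses minus its number of green fuses is therefore $2$ minus the number of open windows. The alarm is avoided exactly when at least two windows are open. The window of gate $t+2$ is never open together with another one. So the alarm is avoided exactly when $T=T_{t+1}$ and $\eta=0$. In that case $4t$ fuses have exploded, and link $t+1$ is created. ∎

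We can now show that a run starting with $\square$ has to follow the schedule.

**Theorem 2.** *Let $w$ be an $(r,d)$-schedule, $n\ge3\Gamma(\sqrt r+d)$ and $k\ge9\Gamma r$. There is a model with $n$ agents, $k$ features and a symmetric network on which $\bigcirc\bigcirc$ leads to a stable model and is equivalent to $w\square\triangle^3\square$. On this model, every replacement of $\bigcirc\bigcirc$ starts with $\square$. Moreover, if a sequence $s$ starts with $\square$ and is equivalent to $\bigcirc\bigcirc$, then:*

1. *the times in $[3,T_{r+1}]$ at which $s$ applies a network operator are exactly $T_2,\dots,T_{r+1}$;*
2. *for $2\le t\le r$, the first network operator that $s$ applies at time $T_t$ is $o_t$.*

*Proof.* Take $M^w$. By Proposition 3(c), $M^w_{\bigcirc\bigcirc}$ is stable and every replacement starts with $\square$. By (a) and (b), a first $\square$ creates link 1, no other numbered link, and not the alarm.

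By the second point of Lemma 1, the run of $w\square$ creates links $1,\dots,r+1$ at times $T_1,\dots,T_{r+1}$ without creating the alarm. After three more triangles, all fuses have exploded. The last $\square$ then creates link $r+2$ and avoids the alarm. By (c), this run ends in $M^w_{\bigcirc\bigcirc}$.

Now let $s$ be as in the statement. Its run creates links $1,\dots,r+2$ and never creates the alarm. We argue by induction on $t\le r$. Suppose that links $1,\dots,t$ have been created as in Lemma 1, and that no other numbered link is present just after the creation of link $t$. This holds for $t=1$.

Consider the subsequent network operators, up to and including the next one that creates a numbered link. None of them falls under case 3 of the lemma. So the last falls under case 2, and all the others under case 1. Consequently:

- link $t$ was created by $o_t$;
- no network operator is applied at a time $T$ with $\max\{3,T_t+1\}\le T<T_{t+1}$;
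- the first network operator at time $T_{t+1}$ creates link $t+1$ and no other numbered link.

This continues the induction and proves both claims. ∎

Informally, Theorem 2 says that a model on $n$ agents can dictate on the order of $n^2$ waiting times, each chosen freely from on the order of $n$ values. By Proposition 1, neither order can be increased for reduced sequences. We draw two consequences.

**Definition 8 (Complete list).** A set of asynchronous sequences is *complete for $\bigcirc^m$ on $n$ agents* if it contains a replacement of $\bigcirc^m$ on every model with $n$ agents on which one exists. The number of features is unrestricted.

For $m=1$, the list in [1] is complete and has $n+2$ members.

**Theorem 3.** *For every $m\ge2$ and all sufficiently large $n$, the smallest complete list for $\bigcirc^m$ on $n$ agents has $2^{\Theta(n^2\log n)}$ members. The lower bound already holds for models with $O(n^2)$ features.*

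*Proof.* Let $p=\binom n2+1$. By Observation 1 and Proposition 1, the asynchronous sequences with at most $p$ squares and at most $n-1$ consecutive triangles form a complete list. Their number is $\sum_{j=0}^{p}n^{j+1}\le2n^{p+1}$.

For the lower bound, put $d=\lfloor n/(6\Gamma)\rfloor$, $r=d^2$ and $k=9\Gamma r$. There are $(d-2)^r=2^{\Omega(n^2\log n)}$ asynchronous $(r,d)$-schedules. For each of them, Theorem 2 gives a model on which $\bigcirc^m$ is equivalent to $\bigcirc\bigcirc$ and has a replacement.

If $s$ is any replacement on that model, then $T_2,\dots,T_{r+1}$ are the $r$ smallest times, from 3 onwards, at which $s$ applies $\square$. These times determine $d_1,\dots,d_r$. Hence no sequence serves the models of two different schedules. ∎

The characterisation in [1, Theorem 4] is a disjunction of formulas $\psi_s$, each stating that one particular sequence $s$ replaces $\bigcirc$. By Theorem 3, a characterisation of this form for $\bigcirc\bigcirc$ needs $2^{\Omega(n^2\log n)}$ disjuncts once there are quadratically many features.

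Finally, [1, Theorem 2] gives a model on which one synchronous operator is indispensable. We determine the order of the largest number that can be indispensable together.

**Theorem 4.** *On a model with $n$ agents, every sequence is equivalent to one with at most $\binom n2+1$ occurrences of $\bigcirc$. For all sufficiently large $n$, there are a model with $n$ agents and $O(n^2)$ features, and a sequence $s_0$, such that every sequence equivalent to $s_0$ on that model has $\Omega(n^2)$ occurrences of $\bigcirc$.*

*Proof.* The first claim follows from Observation 1 and Proposition 1.

For the second, take $d,r,k$ as in the previous proof, and let $w=\square\triangle^3(\bigcirc\triangle^3)^{r-1}$. Let $M$ be given by Theorem 2, and write $w\square\triangle^3\square=\square s_0$. If $s$ is equivalent to $s_0$ on $M_\square$, then $\square s$ is equivalent to $\bigcirc\bigcirc$ on $M$. By the second point of Theorem 2, $s$ contains at least $r-1=\Omega(n^2)$ occurrences of $\bigcirc$. ∎

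## 4 Conclusion

We have shown that the linear bounds for replacing one synchronous update fail for two, whenever both thresholds lie strictly between 0 and 1. With quadratically many features, replacements and stabilisation can take cubic time (Theorem 1), complete lists have $2^{\Theta(n^2\log n)}$ members (Theorem 3), and quadratically many synchronous operators can be indispensable (Theorem 4). For all other thresholds, reduced sequences have linear length (Proposition 2).

Three questions remain. First, we have not determined the leading constants, which may depend on the thresholds. Second, Theorem 1 gives the dependence on the number of features, whereas Theorems 3 and 4 do not give tight bounds when that number is subquadratic. Third, the sequence in Theorem 4 mixes the three operators, and it would be interesting to know whether it can be taken of the form $\bigcirc^m$.

## Appendix

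### Proof of Proposition 3

The construction uses two familiar devices. Granovetter's population with thresholds $1,2,3,\dots$ [6] makes a fuse spread slowly. The Hadamard code makes each fuse respond to a single owner.

Write $\tau=P/Q$ with integers $0<P<Q$, and put

$$\gamma=Q-P,\qquad \Lambda=4q^2,\qquad \theta=\lfloor(1-\omega)k\rfloor .$$

Two agents are similar exactly when they disagree on at most $\theta$ features. Let $K$ be the least power of two with $K\ge Qq+\ell+3$. For a fuse $f$, put $e(f)=\ell+3-\mathrm{delay}(f)$, so that $3\le e(f)\le\ell$.

**[Active agents]** The set $L$ of *active* agents is given in the following table. Each has a level and an offset $\alpha$.

| Agents | Level | $\alpha$ |
|---|---|---|
| $a_i$, for $1\le i\le q$ | $3K$ | $\Lambda+4i$ |
| $c_p$, for $1\le p\le\ell$ | $p$ | $3\Lambda$ |
| a set $W$ of $2K$ agents | $\ell+1$ | $4\Lambda$ |
| $u$ | $K$ | $0$ |

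Note that $|L|\le3K$. The initial active holders of a fuse $f$ are $c_1,\dots,c_{e(f)}$.

**[Passive agents]** All other agents are *passive*. They form the following disjoint sets, each with an offset $\beta$. Here $\rho$ is the number of red fuses.

| Set | Size | Fuses held | $\beta$ |
|---|---|---|---|
| $B_j$, for $1\le j\le q$ | $Q$ | all | $\lvert\Phi\rvert+\Lambda+4-4(j-1)q$ |
| $\{v\}$ | $1$ | the red ones | $\rho-1$ |
| $X$ | $3KQ$ | none | $4\Lambda$ |
| $Y$ | $9KQ^2$ | all | $-1$ |
| $H$ | $4K$ | see below | $-1$ |
| $G$ | $K$ | see below | $-1$ |
| $Z$ | all remaining agents | none | $-1$ |

There are $O(q+\ell)$ agents outside $Z$. We choose $\Gamma$ large enough that $n\ge\Gamma(q+\ell)$ implies $|Z|>Q\,|\mathcal A\setminus Z|$.

Identify $H$ with a vector space over the two-element field. Choose $q$ distinct non-zero linear functionals on it, and let $H_i$ be the set on which the $i$-th equals 1. Then $|H_i|=2K$, and $|H_i\cap H_{i'}|=K$ for $i\ne i'$.

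A fuse $f$ of stage $t$ is held in $H$ by exactly the members of $H_{i(t)}$. It is held by exactly $K-\gamma j(t)-e(f)$ members of $G$. This number lies between $0$ and $K$.

**[Other features]** Add a set $U$ of $4\Lambda$ features. Each active agent $x$ holds $\alpha(x)$ of them, and passive agents hold none. Add a set $U'$ of $\theta+1$ features. Active agents hold all of them, and each passive agent $y$ holds $\beta(y)+1$ of them. Nobody holds any remaining feature. In particular, members of $Z$ hold nothing.

This is possible if $\Gamma\ge21/\min\{\omega,1-\omega\}$. Indeed, we then have $-1\le\beta(y)\le4\Lambda\le\theta$, and

$$|\Phi|+|U|+|U'|\le5\Lambda+1+(1-\omega)k\le k.$$

**[Network]** All connections go in both directions. Connect any two active agents and any two passive agents, including loops. Connect every active agent to all of $Y$. Connect $a_i$ to all of $H_i\cup G$, and $u$ to all of $B_1\cup\dots\cup B_q$.

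So far, each active agent $x$ has at most $|Y|+6K$ influencers. Put

$$\kappa(x)=|Y|+\mathrm{level}(x)-3KP,$$

and note that $3K<\kappa(x)\le|Y|$. Since $\tau\le1-1/Q$,

$$\tau(|Y|+6K)\le|Y|-9KQ+6K\le\kappa(x).$$

Also $\kappa(x)/\tau\le Q|Y|<|Z|$. We can therefore connect $x$ to enough members of $Z$ to make $|N(x)|=\lfloor\kappa(x)/\tau\rfloor$. The quota of $x$ is then exactly $\kappa(x)$.

This defines $M$. Link $t$ consists of all pairs between $a_{i(t)}$ and $B_{j(t)}$, in both directions. The alarm is $\{(u,v),(v,u)\}$.

**[Step 1: only fuses spread, and only to active agents]** We argue by induction along an arbitrary run. Members of $Z$ hold nothing, so every feature has at most $|\mathcal A\setminus Z|<\tau|Z|$ holders. Every passive agent has all of $Z$ among its influencers, and so adopts nothing.

Active agents already hold all of $U'$. Any other feature outside $\Phi$ has at most $|L|\le3K$ holders. This is below the quota of every active agent, since quotas never decrease.

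**[Step 2: proof of (a)]** Only pairs consisting of an active agent $x$ and a passive agent $y$ can be added to the network. Let $\delta(x,y)$ be the current number of fuses on which they disagree. By Step 1, they disagree on $\delta(x,y)+\alpha(x)+\theta-\beta(y)$ features in total. Hence

$$x\text{ and }y\text{ are similar}\iff\delta(x,y)+\alpha(x)\le\beta(y).\tag{1}$$

We go through the passive agents.

- Members of $Y\cup H\cup G\cup Z$ are never similar to an active agent.
- Members of $X$ are initially similar to every active agent. Indeed, only the agents $c_p$ initially hold fuses in $L$, and $|\Phi|+3\Lambda\le4\Lambda$. So a first $\square$ adds all pairs between $L$ and $X$.
- Members of $B_j$ have $\beta\le2\Lambda+4<3\Lambda$. They are never similar to any $c_p$ or any member of $W$, and they are already connected to $u$. If $a_i$ holds $E$ fuses, then $\delta=|\Phi|-E$. So (1) becomes $E\ge4\big((j-1)q+i-1\big)$, which is the stated condition for link $(j-1)q+i$.
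- Agent $v$ has $\beta<\Lambda$, so the only active agent it can be similar to is $u$. If $u$ holds $E_{\rm red}$ red and $E_{\rm green}$ green fuses, then $\delta(u,v)=\rho-E_{\rm red}+E_{\rm green}$. So (1) becomes $E_{\rm red}>E_{\rm green}$.

This proves (a). It also shows that the sets $B_j$ connected to $a_i$ are always $B_1,\dots,B_{j_i}$ for some $0\le j_i\le q$.

**[Step 3: proof of (b)]** Consider a run after its initial $\square$. The $3KQ$ new influencers from $X$ hold no fuse. They raise the quota of each active agent $x$ by $3KP$, to $|Y|+\mathrm{level}(x)$. Each set $B_j$ connected to $a_i$ raises its quota by a further $P$.

Fix a fuse $f$ of stage $t$. Write $e=e(f)$, and let $\nu$ be its current number of active holders. We determine when an active agent lacking $f$ adopts it.

An agent $c_p$, or a member of $W$, has $|Y|+\nu$ influencers holding $f$. So it adopts $f$ exactly when $\nu$ is at least its level.

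Agent $a_i$ has quota $|Y|+3K+Pj_i$. The number of its influencers holding $f$ is

$$|Y|+\nu+Qj_i+|H_i\cap H_{i(t)}|+K-\gamma j(t)-e .$$

So it adopts $f$ exactly when

$$\nu+\gamma\big(j_i-j(t)\big)\ \ge\ \begin{cases}e&\text{if }i=i(t),\\ e+K&\text{if }i\ne i(t).\end{cases}\tag{2}$$

Agent $u$ has $|Y|+\nu+Qq$ influencers holding $f$, and quota $|Y|+K$. The alarm raises each of these two numbers by at most one.

By the choice of $K$, it follows that neither $u$ nor any $a_i$ with $i\ne i(t)$ adopts $f$ while $\nu\le\ell+1$. All of them adopt it when $\nu=\ell+1+2K$.

Initially $\nu=e$, so only the owner of stage $t$ can adopt $f$. By (2), it does so exactly when $j_{i(t)}\ge j(t)$, that is, when link $t$ is present. Thus nothing happens at age 0, and at age 1 we have $\nu=e+1$.

The agents $c_{e+1},\dots,c_\ell$ then adopt $f$, one in each diffusion step, until $\nu=\ell+1$ at age $\ell-e+1$. At age $\ell-e+2$, the members of $W$ also hold $f$, and $\nu=\ell+1+2K$. At age $\ell-e+3=\mathrm{delay}(f)$, all active agents hold it. This proves (b).

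**[Step 4: proof of (c)]** In $M$, every active agent has quota at most $|Y|$, and all members of $Y$ hold all fuses. So $M_\triangle$ and $M_\bigcirc$ both have the valuation $\mathcal V^*$ obtained by giving every fuse to every active agent. This valuation differs from the initial one, and by Step 1 it cannot change again.

The network of $M_\bigcirc$ is that of $M_\square$. By the similarity conditions in Step 2, the second $\bigcirc$ adds exactly the missing numbered links with $4(t-1)\le|\Phi|$. It does not add the alarm, since there are no more red fuses than green ones. The resulting model is stable. Together with (a) and (b), this gives the stated description of the runs that start with $\square$ and end in $M_{\bigcirc\bigcirc}$.

Finally, a run starting with $\triangle$ has valuation $\mathcal V^*$ from its first step onwards. For $x\in W$ and $y\in X$, we then have $\delta(x,y)=|\Phi|>0$ and $\alpha(x)=\beta(y)$. By (1), such a run never connects $x$ and $y$, whereas they are connected in $M_{\bigcirc\bigcirc}$. ∎
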